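\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{hypothesis}{Randomized Weak ETH}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sat}{\mathrm{sat}}

\title{Extended Justified Representation\\ and the Limits of Regressive Proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\beta$-Phragm\'en rules of Jaworski and Skowron award extra seats to cohesive majorities, in the sense of proportional justified representation (PJR). We ask how far this guarantee can be strengthened. For every Lipschitz, efficiently computable $\beta$ we construct a polynomial-time rule that guarantees the same numbers of seats, up to ties, in the sense of extended justified representation (EJR). We complement the rule with lower bounds, which assume that 3-SAT has no randomized $2^{O(N^{1-\varepsilon})}$-time algorithm for any $\varepsilon>0$. A piecewise smooth, efficiently computable regressive guarantee is attainable with EJR in polynomial time if and only if it is continuous and has positive slope at zero. For $\beta(x)=a^{-x}$, with $a$ part of the input, the exponent of our running time is $O(a\log a)$, and it cannot be lowered to $O(a^{1-\varepsilon})$.
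\end{abstract}

\section{Introduction}

Suppose that a committee is to be elected from approval ballots, and that we want large groups of voters to get more than their proportional share without shutting small groups out. Jaworski and Skowron~\cite{JS22} study this principle, called \emph{regressive proportionality}. They implement it by a variant of Phragm\'en's rule in which a candidate approved by an $x$-fraction of the voters costs $\beta(x)$. For instance, with $\beta(x)=100^{-x}$, two thirds of the voters are guaranteed about 90\% of the seats, provided that they agree on enough candidates.

This guarantee follows the pattern of PJR~\cite{SF17}: a seat counts for a group as soon as one member of the group approves it. Different seats may be credited to different members, so it can happen that nobody in the group has the promised number of representatives. The axiom of EJR~\cite{A17} excludes such outcomes. For linear proportionality, EJR can be achieved in polynomial time~\cite{A18,PS20,BP23}, even with the Droop quota~\cite{CE25}. We know of no earlier polynomial-time rule whose EJR guarantee goes beyond the Droop quota. (Smaller quotas have been studied for individual elections~\cite{BF25}.) There is an obstacle to adapting the known rules. They satisfy the stronger axiom EJR+~\cite{BP23}, and we will see that the regressive analogue of EJR+ is unsatisfiable.

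Can regressive proportionality nevertheless be combined with EJR in polynomial time? The answer depends on the shape of the guarantee.

\subsection{Our Contribution}

We describe a guarantee by a curve $g$, where $g(\gamma)$ is the share of seats promised to a cohesive $\gamma$-fraction of the voters. Our class of \emph{regressive curves} contains the guarantees of all $\beta$-Phragm\'en rules. Our algorithms assume that the promised numbers of seats can be computed efficiently. We obtain three groups of results.
\begin{enumerate}
\item \emph{A new rule.} Suppose $g$ is $L$-Lipschitz and has slope $\rho>0$ at zero. Then the guarantee $g$ can be attained with EJR in time $(n+m)^{L/\rho+O(1)}$, for $n$ voters and $m$ candidates (Theorem~\ref{thm:rule}). For every Lipschitz $\beta$ this lifts the guarantee of \cite[Theorem~2]{JS22} from PJR to EJR. No seat is lost, except at exact ties, where a loss is unavoidable.

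\item \emph{Lower bounds.} Assume that 3-SAT has no randomized $2^{O(N^{1-\varepsilon})}$-time algorithm for any $\varepsilon>0$. Then no polynomial-time rule attains $g$ with EJR if $g$ has a jump (Theorem~\ref{thm:jump}), or if $g(\delta)\le\delta/\log^{2+\varepsilon}(1/\delta)$ near zero (Theorem~\ref{thm:flat}). This gives a complete dichotomy for piecewise smooth curves (Corollary~\ref{cor:dichotomy}). For $\beta(x)=a^{-x}$, with $a$ in the input, the exponent of our running time is nearly optimal (Theorem~\ref{thm:exponent}).

\item \emph{Existence.} The lower bounds are purely computational, since the required committees exist for every regressive curve (Proposition~\ref{prop:exist}). In contrast, no nonlinear regressive curve can be guaranteed in terms of EJR+ or of average satisfaction (Proposition~\ref{prop:plus}).
\end{enumerate}

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. An election consists of a set $C$ of $m$ candidates, a set $V$ of $n$ voters, a possibly empty approval set $A(v)\subseteq C$ for each voter $v$, and a committee size $k\in[m]$. For $W\subseteq C$ let $\sat_W(v)=|A(v)\cap W|$. For a function $y$ on the voters, $y(G)$ stands for $\sum_{v\in G}y(v)$.

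\begin{definition}
A \emph{regressive curve} is a function $g\colon[0,1]\to[0,1]$ such that $g(0)=0$, $g(x)+g(1-x)=1$ for all $x$, and $g(x)/x$ is non-decreasing on $(0,\frac12]$. Its \emph{slope at zero} is $\rho(g)=\lim_{x\to0^+}g(x)/x$.
\end{definition}

Such a curve is non-decreasing, has $g(\frac12)=\frac12$, and satisfies $\rho(g)x\le g(x)\le x$ on $[0,\frac12]$.

\begin{definition}
Let $j\in[k]$. A group $S\subseteq V$ is \emph{$j$-large} if $(k+1)\,g(|S|/n)>j$. It is \emph{$j$-cohesive} if in addition $|\bigcap_{v\in S}A(v)|\ge j$. A set $W\subseteq C$ satisfies
\begin{enumerate}
\item \emph{$g$-PJR} if $|W\cap\bigcup_{v\in S}A(v)|\ge j$ for every $j$ and every $j$-cohesive $S$;
\item \emph{$g$-EJR} if $\max_{v\in S}\sat_W(v)\ge j$ for every $j$ and every $j$-cohesive $S$.
\end{enumerate}
A rule satisfies one of these axioms if every size-$k$ committee it returns does.
\end{definition}

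For $g(x)=x$ these are PJR and EJR with the Droop quota. We call $g$ \emph{efficiently computable} if one can test in time polynomial in $n$ and $k$ whether a group of a given size is $j$-large.

Let $\beta\colon[0,1]\to(0,1]$ be non-increasing with $\beta(0)=1$. In the $\beta$-Phragm\'en rule the voters earn money at equal speed. A candidate approved by $xn$ voters is elected as soon as these voters own $\beta(x)$ in total, and their balances are then set to zero. By \cite[Theorem~2]{JS22}, this rule satisfies $g_\beta$-PJR for
\[
g_\beta(x)=\frac{x\beta(1-x)}{(1-x)\beta(x)+x\beta(1-x)}.
\]
The function $g_\beta$ is a regressive curve with $\rho(g_\beta)\ge\beta(1)$. Indeed, the symmetry is immediate, and
\begin{equation}\label{eq:ratio}
\frac{x}{g_\beta(x)}=1+(1-x)\left(\frac{\beta(x)}{\beta(1-x)}-1\right)
\end{equation}
is non-increasing on $(0,\frac12]$ and at most $1/\beta(1)$. We call $\beta$ efficiently computable if $g_\beta$ is.

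The numbers of seats promised by a regressive curve leave no slack (cf.\ Janson~\cite[Section~3]{J18}). If $(k+1)g(\gamma)$ is not an integer, then two disjoint parties with vote shares $\gamma$ and $1-\gamma$ are promised exactly $k$ seats together. The guarantee in~\cite{JS22} is written as $\lfloor(k+1)g_\beta(\gamma)\rfloor$, which differs from ours only if $(k+1)g_\beta(\gamma)$ is an integer. At such a tie it would promise the two parties $k+1$ seats, and this is why we use a strict inequality. The guarantees of the $\alpha$-Phragm\'en rules of~\cite{JS22} never exceed $\gamma(k+1)$, so up to ties they are covered by the linear case.

\section{The Class of Seeded Greedy Rules}

Our rules first guess a block of candidates for the majority, called the \emph{seed}, and then serve the remaining voters greedily. The second step is the Greedy Justified Candidate Rule of Brill and Peters~\cite{BP23}, with different thresholds.

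Fix a regressive curve $g$, a level $\ell\in[k]$, and a set $T\subseteq C$ with $|T|\le\ell$. The \emph{$\ell$-completion} of $T$ is computed as follows. Start with $W=T$. For $j=\ell,\ell-1,\dots,1$, as long as there is a candidate $c\notin W$ for which the group
\begin{equation}\label{eq:group}
\{v\in V: c\in A(v)\text{ and }\sat_W(v)<j\}
\end{equation}
is $j$-large, add such a candidate to $W$.

The seeds come from weighted approval voting. Fix an integer $r\ge0$. For $Q\subseteq C$ let
\[
w_Q(v)=\begin{cases}r+1&\text{if }Q\subseteq A(v),\\ 1&\text{otherwise,}\end{cases}
\]
and let $T(Q,\ell)$ consist of $\ell$ candidates whose supporters have the highest total weight $w_Q$. All ties are broken arbitrarily.

\begin{definition}
The \emph{$(g,r)$-seeded greedy rule} goes through the levels $\ell=k,k-1,\dots,1$. At level $\ell$ it computes the $\ell$-completions of the empty set and of all sets $T(Q,\ell)$ with $|Q|\le r$. It stops at the first completion with at most $k$ members, fills any remaining seats arbitrarily, and returns the result.
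\end{definition}

\begin{example}
Let $k=4$ and $\beta(x)=100^{-x}$. There are six voters. The group $S=\{v_1,\dots,v_4\}$ approves candidates $d_1,\dots,d_4$. For $i\in[4]$, candidate $c_i$ is approved by everyone except $v_i$. Since $g_\beta(\frac23)>0.9$, the group $S$ is $4$-cohesive.

The $\beta$-Phragm\'en rule elects $c_1,\dots,c_4$: each remaining $c_i$ is cheaper than the candidates $d_j$, and its supporters always own at least as much as $S$. All four seats count for $S$ under $g_\beta$-PJR, but each voter in $S$ has only three representatives.

Now run the seeded greedy rule with $r\ge2$ at level $4$. The seed $T(\emptyset,4)=\{c_1,\dots,c_4\}$ is rejected, because its completion adds a fifth candidate for $S$. For $Q=\{d_1\}$, each $d_i$ has weight $4(r+1)$ and each $c_i$ has weight $3(r+1)+2$. So the seed is $\{d_1,\dots,d_4\}$. The group $\{v_5,v_6\}$ is not $1$-large, so this seed is its own completion.
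\end{example}

\section{Proportionality of Seeded Greedy Rules}

For a given election, let $\ell^*$ be the largest $\ell$ for which an $\ell$-cohesive group exists, and let $\ell^*=1$ if there is no such group. The rule does not need to know $\ell^*$.

\begin{lemma}\label{lem:sound}
If $\ell\ge\ell^*$, then every superset $W$ of an $\ell$-completion satisfies $g$-EJR.
\end{lemma}

\begin{proof}
Suppose that $S$ is $j$-cohesive and that $\sat_W(v)<j$ for all $v\in S$. Then $j\le\ell$, and some candidate $c\notin W$ is approved by all of $S$. When the completion left level $j$, the group~\eqref{eq:group} for $c$ contained $S$. It was therefore $j$-large, a contradiction.
\end{proof}

It remains to find a seed whose completion is small. The next lemma extends the pricing argument of~\cite{BP23} to unequal budgets. A voter who already approves part of the seed needs only part of her budget.

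\begin{lemma}\label{lem:price}
Let $|T|\le\ell$ and $y\colon V\to\mathbb R_{\ge0}$. Suppose that $y(G)>j$ for every $j\le\ell$ and every $j$-large group $G$ whose members all have $\sat_T(v)<j$. If the $\ell$-completion adds $\Delta\ge1$ candidates to $T$, then
\[
\Delta<\sum_{v\in V}y(v)\left(1-\frac{\sat_T(v)}{\ell}\right).
\]
\end{lemma}

\begin{proof}
When a candidate is added at level $j$, charge $y(v)/j$ to each voter $v$ in the group~\eqref{eq:group}. These charges sum to more than $1$. Consider a voter $v$ whose last charge occurs at level $j$. The levels decrease, so each of her charges is at most $y(v)/j$. Each charge raises her satisfaction by one, so there are at most $j-\sat_T(v)$ of them. Hence she pays at most $y(v)(1-\sat_T(v)/j)\le y(v)(1-\sat_T(v)/\ell)$. The terms of voters who are never charged are nonnegative.
\end{proof}

We can now state the main positive result.

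\begin{theorem}\label{thm:rule}
Let $g$ be an $L$-Lipschitz regressive curve with $\rho=\rho(g)>0$, and let $r=\lceil L/\rho\rceil-1$. The $(g,r)$-seeded greedy rule always returns a committee, and it satisfies $g$-EJR. If $g$ is efficiently computable, the rule runs in time $(n+m)^{r+O(1)}$.
\end{theorem}

\begin{proof}
There are at most $(m+1)^r+1$ seeds at each level, which gives the running time. By Lemma~\ref{lem:sound}, it suffices to show that at level $\ell=\ell^*$ some seed has a completion with at most $k$ members.

\emph{Case 1: $\ell\le(k+1)/2$.} Take the empty seed and $y(v)=(k+1)/n$. Let $G$ be $j$-large with $j\le\ell$, and let $x=|G|/n$, so that $y(G)=(k+1)x$. If $x\le\frac12$, then $y(G)\ge(k+1)g(x)>j$. Otherwise $y(G)>(k+1)/2\ge j$. By Lemma~\ref{lem:price}, fewer than $k+1$ candidates are added.

\emph{Case 2: $\ell>(k+1)/2$.} Let $S$ be an $\ell$-cohesive group, let $T^*$ be a set of $\ell$ candidates approved by all of $S$, and let $z=1-|S|/n$. Since $g(1-z)>\ell/(k+1)>\frac12$, we have $z<\frac12$ and
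\begin{equation}\label{eq:rest}
(k+1)\,g(z)<k+1-\ell.
\end{equation}
If $z=0$, then $T(\emptyset,\ell)$ consists of unanimously approved candidates and is its own completion. So assume $z>0$.

We first choose the seed. Draw $r$ candidates from $T^*$ uniformly and independently, and let $Q$ be the set of candidates drawn. Let $p_v=\sat_{T^*}(v)/\ell$. Voter $v$ approves all of $Q$ with probability $p_v^r$, so
\[
\mathbb E\big[w_Q(v)(1-p_v)\big]=(1+rp_v^r)(1-p_v)\le(1+p_v+\dots+p_v^r)(1-p_v)\le1.
\]
For $v\in S$ the left-hand side is zero. Hence we can fix $Q\subseteq T^*$ with $|Q|\le r$ and $\sum_v w_Q(v)(1-p_v)\le zn$. The seed $T=T(Q,\ell)$ maximizes $\sum_v w_Q(v)\sat_T(v)$ over all sets of $\ell$ candidates. Comparing it with $T^*$ gives
\begin{equation}\label{eq:seed}
\sum_{v\in V}w_Q(v)\left(1-\frac{\sat_T(v)}{\ell}\right)\le zn.
\end{equation}

Next, we choose the budgets
\[
y(v)=\frac{k+1}{n}\cdot\frac{g(z)}{z}\cdot w_Q(v).
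\]
Let $G$ be $j$-large and let $x=|G|/n$. If $x\le z$, then $g(z)/z\ge g(x)/x$, so $y(G)\ge(k+1)g(x)>j$. Now suppose $x>z$. All voters in $S$ have weight $r+1$, and only $zn$ voters lie outside $S$. Hence $w_Q(G)\ge zn+(r+1)(x-z)n$. Since $(r+1)g(z)/z\ge(r+1)\rho\ge L$, we get
\[
y(G)\ge(k+1)\big(g(z)+L(x-z)\big)\ge(k+1)g(x)>j.
\]
Thus Lemma~\ref{lem:price} applies. By \eqref{eq:seed} and \eqref{eq:rest}, fewer than $k+1-\ell$ candidates are added to $T$. The completion therefore has at most $k$ members.
\end{proof}

Looking at the common neighbours of a few vertices of a hidden complete subgraph is a familiar device~\cite{FS97,FS11}, which usually recovers the subgraph only approximately. Here the guarantee is exact because two effects offset each other. An outsider with a high $p_v$ is likely to be mistaken for a member of $S$ and given a large budget, but she also needs only a $(1-p_v)$-fraction of that budget.

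\begin{corollary}\label{cor:beta}
For every Lipschitz, efficiently computable $\beta$, some polynomial-time rule satisfies $g_\beta$-EJR. For $\beta(x)=a^{-x}$, where the integer $a\ge2$ is part of the input, a $g_\beta$-EJR committee can be found in time $(n+m)^{O(a\log a)}$.
\end{corollary}

\begin{proof}
The denominator of $g_\beta$ is at least $\beta(1)>0$, so $g_\beta$ is Lipschitz whenever $\beta$ is. Also $\rho(g_\beta)\ge\beta(1)$. For $\beta(x)=a^{-x}$ and $g=g_\beta$ we have $\frac{g}{1-g}=\frac{x}{1-x}a^{2x-1}$. Since $g(1-g)\le x(1-x)\le\frac14$,
\[
g'=g(1-g)\left(\frac1{x(1-x)}+2\ln a\right)\le1+\frac{\ln a}2 .
\]
So we can take $L/\rho=O(a\log a)$. After raising to the $n$-th power, testing whether a group is $j$-large amounts to comparing two integers with $O(n\log(ank))$ bits.
\end{proof}

Without a bound on the running time, neither hypothesis of Theorem~\ref{thm:rule} is needed. As in the Greedy Cohesive Rule~\cite{PPS21}, one can serve the most demanding cohesive group first.

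\begin{proposition}\label{prop:exist}
For every regressive curve $g$, every election has a $g$-EJR committee.
\end{proposition}

\begin{proof}
Case~1 above holds for every regressive curve. In Case~2 use $T^*$ itself as the seed. If $z=0$, nothing is added. Otherwise let $y(v)=(k+1)g(z)/(zn)$ for all $v$. The groups considered in Lemma~\ref{lem:price} are disjoint from $S$, so they fall under the case $x\le z$. The bound in that lemma is at most $(k+1)g(z)$, and \eqref{eq:rest} finishes the proof.
\end{proof}

Two standard strengthenings of EJR are out of reach. The first is EJR+~\cite{BP23}, in which a group needs to agree only on one unelected candidate. The second is a guarantee on the average satisfaction, as in the proportionality degree~\cite{S21}.

\begin{proposition}\label{prop:plus}
Let $g$ be a regressive curve other than the identity. There is a $\gamma$ with $g(\gamma)>\gamma$ such that the following hold for infinitely many $k$.
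\begin{enumerate}
\item In some election, every committee $W$ leaves a $j$-large group whose members approve a common candidate outside $W$ and all have $\sat_W(v)<j$.
\item In some election, every committee leaves a group of $\gamma n$ voters who have $k$ common candidates and average satisfaction at most $\gamma k$.
\end{enumerate}
\end{proposition}

\begin{proof}
By symmetry, $g(x)>x$ for some $x$. Every rational $\gamma\in(x,g(x))$ has $g(\gamma)>\gamma$. Take any $k$ for which $j=\gamma(k+1)$ is an integer.

For the first part, take $k+1$ candidates and one voter for each $j$-element set of candidates. The supporters of the unelected candidate form a $\gamma$-fraction of the voters, so they are $j$-large. Each of them has $j-1$ representatives.

For the second part, take $k+1$ voters. For each set of $j$ voters, create $k$ candidates approved by exactly this set. Every committee gives average satisfaction $\gamma k$ to the whole electorate. The $j$ least satisfied voters form the required group.
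\end{proof}

\section{Lower Bounds for Arbitrary Rules}

We now show that the restrictions in Theorem~\ref{thm:rule} are largely forced. We use the randomized form of the Satisfiability Hypothesis of Stearns and Hunt~\cite{SH90}, also known as Weak ETH~\cite{MIT26}.

\begin{hypothesis}
For no $\varepsilon>0$ can a bounded-error randomized algorithm decide the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{O(N^{1-\varepsilon})}$.
\end{hypothesis}

We do not assume ETH or Gap-ETH, since $2^{o(N)}$-time algorithms for 3-SAT were announced in 2026. Those algorithms do not save a fixed power of $N$ in the exponent; see~\cite{MIT26,K26}.

By Dinur's PCP theorem~\cite{D07}, there is a constant $\varepsilon_0\in(0,1)$ such that 3-SAT reduces in polynomial time to the following problem, with the number of clauses growing only by a polylogarithmic factor. In \textsc{Gap-3SAT} we are given a 3-CNF formula with $N$ clauses. We must decide whether it is satisfiable (a \emph{yes-instance}) or whether no assignment satisfies more than $(1-\varepsilon_0)N$ clauses (a \emph{no-instance}). Under randomized Weak ETH, \textsc{Gap-3SAT} therefore has no bounded-error $2^{O(N^{1-\varepsilon})}$-time algorithm for any $\varepsilon>0$.

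\subsection{Hiding a Cohesive Group}

We proceed from formulas to graphs, then to set systems, and finally to approval profiles. The first lemma is of the same kind as the known hardness results for densest subgraphs with perfect completeness~\cite{BKRW17,M17,C17}. We include a proof because we need a specific trade-off between the parameters. The construction is a randomized graph product~\cite{BS92} of the FGLSS graph~\cite{FGLSS96}. As in~\cite{MRS21}, we analyze it by a union bound over small graphs.

\begin{lemma}\label{lem:graph}
There are constants $\eta\in(0,1)$ and $d_0$ with the following property. Given an instance of \textsc{Gap-3SAT} and an integer $d$ with $d_0\le d\le\sqrt N$, one can sample in time $2^{O(N/d)}$ a graph such that, with probability at least $\frac56$:
\begin{enumerate}
\item for a yes-instance, the graph has an independent set of size $16d$;
\item for a no-instance, every set $F$ of at least $2d$ vertices contains a vertex with at least $\eta|F|$ neighbours in $F$.
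\end{enumerate}
\end{lemma}

\begin{proof}
An \emph{atom} is a clause together with an assignment to its variables that satisfies it. The number $\nu$ of atoms lies between $N$ and $7N$. Two atoms \emph{clash} if they disagree on a variable. A set of atoms without clashes contains at most one atom for each clause and extends to an assignment. So the largest such set has size $N$ for a yes-instance, and at most $(1-\varepsilon_0)N$ for a no-instance.

Let $\eta=\varepsilon_0/70$. Fix a positive integer $\lambda$ with $4(1+\lambda)^7e^{-\varepsilon_0\lambda/2}\le\frac16$, and let $d_0=\max(2\lambda,1/\eta)$. Put
\[
p=\lambda/d\le\tfrac12,\qquad M=\left\lceil32d\,(1-p)^{-(\nu-N)}\right\rceil=2^{O(N/d)}.
\]
Sample sets of atoms $X_1,\dots,X_M$, placing each atom in each set independently with probability $p$. The vertex set is $[M]$. Distinct vertices $i$ and $i'$ are adjacent if an atom of $X_i$ clashes with an atom of $X_{i'}$.

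For a yes-instance, fix $N$ atoms without clashes. The indices $i$ for which $X_i$ uses only these atoms form an independent set. Their number is binomial with mean at least $32d$. By Chebyshev's inequality, it is below $16d$ with probability at most $\frac18$.

Now consider a no-instance. Call a set $D$ of $d$ vertices \emph{sparse} if all closed neighbourhoods in the subgraph induced by $D$ have size at most $5\eta d$. Suppose that $F$ violates the second claim. A random $2d$-element subset of $F$ spans at most $2\eta d^2$ edges in expectation. In a subset meeting this bound, the $d$ vertices of lowest degree have degree at most $4\eta d$. As $\eta d\ge1$, they form a sparse set. It therefore suffices to bound the probability that a sparse set exists.

Given a sparse set $D$, record the following data: the set $D$, the graph $\Gamma$ it induces, the set $U=\bigcup_{i\in D}X_i$, and for each $x\in U$ an index $i_x\in D$ with $x\in X_{i_x}$. Let $I$ consist of the atoms of $U$ that clash with no atom of $U$. Then $|I|\le(1-\varepsilon_0)N$. For each atom $x\notin I$, the data determine at least $(1-5\eta)d$ indices $i\in D$ with $x\notin X_i$:
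\begin{itemize}
\item If $x\notin U$, take all indices in $D$.
\item If $x\in U\setminus I$, let $x'$ be the first atom of $U$ that clashes with $x$. Take the indices outside the closed neighbourhood of $i_{x'}$ in $\Gamma$.
\end{itemize}
Since $\nu\le7N$, the number of exclusions determined in this way is at least
\[
(1-5\eta)\,d\,(\nu-N+\varepsilon_0N)\ge d\,(\nu-N+\varepsilon_0N/2).
\]
Fix the data in advance. The $|U|$ inclusions and these exclusions are either contradictory or concern distinct independent choices. So they all hold with probability at most $p^{|U|}(1-p)^{d(\nu-N+\varepsilon_0N/2)}$.

There are at most $M^d$ choices of $D$ and $2^{d^2}$ choices of $\Gamma$. Summing $p^{|U|}$ over $U$ and the indices $i_x$ gives $(1+pd)^\nu\le(1+\lambda)^{7N}$. Hence a sparse set exists with probability at most
\[
(33d)^d\,2^{d^2}(1+\lambda)^{7N}(1-p)^{d\varepsilon_0N/2}
\le\left(4(1+\lambda)^7e^{-\varepsilon_0\lambda/2}\right)^N\le\frac16 .
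\]
Here we used $33d\le2^d$ and $d^2\le N$.
\end{proof}

From now on, integers $K\ge2$ and $q\ge1$ determine the parameters
\begin{equation}\label{eq:param}
h=c_1\lceil\log K\rceil^2,\qquad b=16hq,\qquad \kappa=\binom bh,\qquad t=\frac{Kb}h,
\end{equation}
where $c_1\ge d_0$ is a sufficiently large integer constant.

\begin{lemma}\label{lem:sets}
Let $hq\le\sqrt N$. Given an instance of \textsc{Gap-3SAT}, one can sample in time $2^{O(N/q)}$ a family of $h$-element sets such that, with probability at least $\frac56$:
\begin{enumerate}
\item for a yes-instance, some set of $b$ elements contains $\kappa$ members of the family;
\item for a no-instance, every set of at most $Kb$ elements contains at most $\kappa/K$ members.
\end{enumerate}
Moreover, $\kappa=2^{O(N/q)}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:graph} with $d=hq$, and list all independent sets of size $h$. The graph has $M\ge b$ vertices and $M^h=2^{O(N/q)}$. This bounds both the running time and $\kappa$. The first claim is immediate.

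For the second claim we use the counting method of Kleitman and Winston~\cite{KW82}. Let $F$ have at most $Kb=16Kd$ vertices, and let $I\subseteq F$ be an independent set of size $h$. Start with $F'=F$. While $|F'|\ge2d$, take the first vertex $u$ of maximum degree in the subgraph induced by $F'$. If $u\notin I$, delete $u$ from $F'$. If $u\in I$, mark $u$, and delete it together with its neighbours.

Each marking multiplies $|F'|$ by at most $1-\eta$. So at most $i_0=1+\ln(8K)/\eta$ vertices are marked. The set of marked vertices determines the whole run. The unmarked vertices of $I$ lie in the final set $F'$, which has fewer than $2d$ elements. Hence the number of sets $I$ is at most
\[
\sum_{i\le\min(i_0,h)}\binom{16Kd}{i}\binom{2d}{h-i}
\le\frac{(2d)^h}{h!}\sum_{i\le\min(i_0,h)}\binom hi(8K)^i
\le\frac{(4d)^h}{h!}(8K)^{i_0}.
\]
Since $h\le d$, we have $\kappa\ge(8d)^h/h!$. The count is thus at most $2^{-h}(8K)^{i_0}\kappa$, which is at most $\kappa/K$ if $c_1$ is large enough.
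\end{proof}

\begin{proposition}\label{prop:profile}
Let $hq\le\sqrt N$ and $k\ge\kappa$. Let $\tau,\zeta\in(0,1)$ be rationals with $O(N)$ bits, with $\tau$ dyadic. Given an instance of \textsc{Gap-3SAT}, one can sample in time $2^{O(N/q)}(k/\zeta)^{O(1)}$ an approval profile with at least $k$ candidates and at least $\zeta^{-2}$ voters such that, with probability at least $\frac23$:
\begin{enumerate}
\item for a yes-instance, at least a $(\tau^b-\zeta)$-fraction of the voters have $\kappa$ candidates in common;
\item for a no-instance, for every set $W$ of at most $k$ candidates and every $\theta\in(0,1]$, the fraction of voters with $\sat_W(v)\ge\theta k$ is at most
\[
\left(\frac{\tau+(1-\tau)/K}{\theta}\right)^t+\zeta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The $m$ candidates are the members of the family from Lemma~\ref{lem:sets}, together with $k$ dummies whom nobody approves. A \emph{random voter} $v$ selects each element of the ground set independently with probability $\tau$. She approves a member of the family if she has selected all its elements.

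We sample $\lceil\zeta^{-2}\rceil(k+2)\lceil\log(m+1)\rceil$ independent random voters. There are at most $k(m+1)^k$ events of the form $\sat_W(v)\ge i$ with $|W|\le k$ and $i\in[k]$. By Hoeffding's inequality, with probability at least $\frac56$ the frequency of each event in the sample is within $\zeta$ of its probability. Assume that this holds, and that the conclusion of Lemma~\ref{lem:sets} holds too.

A random voter selects $b$ given elements with probability $\tau^b$, which proves the first claim.

For the second claim, place the members of $W$ in $k$ slots, leaving the other slots empty. Draw $t$ slots uniformly and independently. Then $\mathbb E[(\sat_W(v)/k)^t]$ is the probability that every drawn slot holds a candidate approved by $v$.

Condition on the first $i<t$ draws and on $v$ approving all of them. Their union $U$ has at most $th=Kb$ elements, and the choices of $v$ outside $U$ are unaffected by the conditioning. The next slot holds a member contained in $U$ with probability at most $\kappa/(Kk)\le1/K$. If it does not, then it holds an approved candidate with probability at most $\tau$. Hence
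\[
\mathbb E\big[(\sat_W(v)/k)^t\big]\le\big(\tau+(1-\tau)/K\big)^t,
\]
and the claim follows from Markov's inequality.
\end{proof}

\subsection{Curves with a Jump}

At a jump of $g$, two slightly overlapping groups can together be promised many more than $k$ seats. A committee must then serve the voters in the overlap. We show that this forces a rule to reveal a hidden cohesive group.

\begin{theorem}\label{thm:jump}
Assume randomized Weak ETH. If a regressive curve $g$ is discontinuous, then no polynomial-time rule satisfies $g$-EJR.
\end{theorem}

\begin{proof}
Every regressive curve is continuous at $0$ and $1$. By symmetry and monotonicity, there is a $\gamma\in[\frac12,1)$ at which the one-sided limits satisfy $g(\gamma^-)<g(\gamma^+)$. Also, $1-g(\gamma^-)=g((1-\gamma)^+)\le g(\gamma^+)$. We can therefore fix rationals $x$ and $y$ with
\[
y<x<g(\gamma^+),\qquad y<1-g(\gamma^-),\qquad x+y>1.
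\]
Let $\theta=\frac12\min(x-y,\,x+y-1)$, and let $\tau\le\theta/4$ be a power of $\frac12$. Fix a constant $K\ge4/\theta$ so large that $2^{-K/h}\le\tau/12$.

\emph{The election.} Given a sufficiently large instance of \textsc{Gap-3SAT}, let $q=\lfloor\sqrt N/h\rfloor$. With the parameters~\eqref{eq:param}, put
\[
\sigma=\tau^b,\qquad\zeta=\sigma/12,\qquad\ell=\kappa,\qquad k=\lceil\kappa/x\rceil,\qquad j=\lfloor yk\rfloor .
\]
We have $xk-1<\ell\le xk$, and $k\ge\kappa\ge b\ge2/\theta$ for large $N$. Hence
\begin{equation}\label{eq:levels}
j+\theta k\le\ell\qquad\text{and}\qquad k-\ell+\theta k\le j.
\end{equation}
Every group of more than $\gamma n$ voters is $\ell$-large, and every group of more than $(1-\gamma)n$ voters is $j$-large.

Proposition~\ref{prop:profile} gives a set $C_0$ of candidates and a set $V_0$ of $n_0$ voters. Let $n=Bn_0$, where $B\ge1/(1-\gamma)$ is a fixed integer. For each $n_1\in\{0,\dots,n-n_0\}$ we form an election with $k$ seats and $n$ voters by adding:
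\begin{enumerate}
\item a set $C_2$ of $j$ candidates, approved by all voters in $V_0$;
\item a set $V_1$ of $n_1$ voters who approve exactly $C_0$;
\item a set $V_2$ of $n-n_0-n_1$ voters who approve exactly $C_2$.
\end{enumerate}
We run the rule on each of these elections. For a returned committee $W$ let
\[
X=\{v\in V_0:\sat_{W\cap C_0}(v)\ge\theta k\}.
\]
We accept if $|X|\ge\sigma n_0/4$ in at least one election. Here $k$ is polynomial in $N$ and $1/\zeta=2^{O(\sqrt N)}$. With a polynomial-time rule, the whole procedure thus takes time $2^{O(\sqrt N)}$. It remains to show that it is correct whenever the conclusion of Proposition~\ref{prop:profile} holds.

\emph{No-instances.} We have $\tau+(1-\tau)/K\le\theta/2$ and $2^{-t}\le(\tau/12)^b\le\sigma/12$. So every committee has $|X|\le(2^{-t}+\zeta)n_0\le\sigma n_0/6$, and we reject.

\emph{Yes-instances.} Some group $S\subseteq V_0$ with $|S|\ge\frac{11}{12}\sigma n_0$ has $\ell$ common candidates in $C_0$. Consider an election with
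\[
\gamma n-\tfrac23\sigma n_0\le n_1\le\gamma n-\tfrac14\sigma n_0 .
\]
Such an integer $n_1$ exists because $\sigma n_0\ge12$. It is in the allowed range because $n_0\le\gamma n\le n-n_0$. Suppose that the committee $W$ returned for this election has $|X|<\sigma n_0/4$.

If $|W\cap C_0|<\ell$, consider $V_1\cup(S\setminus X)$. This group has more than $\gamma n$ voters and $\ell$ common candidates, so it is $\ell$-cohesive. Its members in $V_1$ have fewer than $\ell$ representatives. By~\eqref{eq:levels}, its other members have fewer than $\theta k+j\le\ell$.

If $|W\cap C_0|\ge\ell$, consider $V_2\cup(V_0\setminus X)$. This group has $n-n_1-|X|>(1-\gamma)n$ voters, who all approve $C_2$, so it is $j$-cohesive. By~\eqref{eq:levels}, its members have fewer than $\theta k+(k-\ell)\le j$ representatives.

Both cases contradict $g$-EJR, so we accept.
\end{proof}

Theorem~\ref{thm:jump} applies within the class of $\beta$-Phragm\'en guarantees. If $\beta$ is discontinuous at a point of $(0,1)$, then so is $\beta(x)/\beta(1-x)$, as a product of two positive non-increasing functions. By~\eqref{eq:ratio}, $g_\beta$ is discontinuous too. For example, let $\beta$ equal $1$ on $[0,\frac12]$ and $\frac12$ on $(\frac12,1]$. Then $g_\beta$-PJR is attained in polynomial time, whereas under our hypothesis $g_\beta$-EJR is not.

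\subsection{Curves with a Small Slope at Zero}

If small groups are promised very few seats, then nearly unanimous groups are promised almost all of them. The next lemma quantifies the cost of keeping this promise.

\begin{lemma}\label{lem:flat}
There is a constant $c_0$ with the following property. Let $s$ and $q$ be positive integers and let $g$ be a regressive curve such that
\[
c_0qs^2\le\sqrt N\qquad\text{and}\qquad g(2^{-s})\le\frac{2^{-s}}{c_0qs^2}.
\]
Then an instance of \textsc{Gap-3SAT} with $N$ clauses can be decided, with probability at least $\frac23$, in time $2^{O(N/q)}$ and with one call to a rule satisfying $g$-EJR. The implied constant does not depend on $g$, $s$ or $q$.
\end{lemma}

\begin{proof}
Let $\delta=2^{-s}$ and $K=2^{c_2s}$, so that $h=c_1c_2^2s^2$. Here $c_2\ge18$ is an integer constant so large that $h\le\sqrt K$ for all $s\ge1$. Then $K/h\ge\delta^{-9}$. Put $c_0=1024c_1c_2^2$.

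Let $\pi$ be the power of $\frac12$ with $\delta/(8b)<\pi\le\delta/(4b)$. By assumption, $hq\le\sqrt N$ and $g(\delta)\le\delta/(64b)\le\pi/8$. Apply Proposition~\ref{prop:profile} with $k=\kappa$, $\tau=1-\pi$ and $\zeta=\delta/16$. This takes time $2^{O(N/q)}$, because both $\kappa$ and $1/\zeta$ are $2^{O(N/q)}$. Let $W$ be a $g$-EJR committee of size $k$, and let $\theta=1-\pi/4$. We accept if at least $\delta n/2$ voters have $\sat_W(v)\ge\theta k$.

For a yes-instance, a group $S$ of at least $(1-\pi b-\zeta)n\ge(1-\delta/2)n$ voters has $k$ common candidates. Let $j=\lceil\theta k\rceil\le k$. Then
\[
j<k+1-\frac{\pi k}4\le(k+1)\Big(1-\frac\pi8\Big)\le(k+1)\,g(1-\delta).
\]
So every subgroup of $S$ with at least $(1-\delta)n$ voters is $j$-cohesive. If we rejected, the voters of $S$ with $\sat_W(v)<j$ would form such a subgroup, contrary to $g$-EJR.

For a no-instance, note that $\tau+(1-\tau)/K\le1-\pi/2\le\theta^2$. Hence the fraction of voters with $\sat_W(v)\ge\theta k$ is at most $\theta^t+\zeta\le e^{-\pi t/4}+\zeta$. Moreover,
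\[
\frac{\pi t}4\ge\frac{\delta K}{32h}\ge\frac{\delta^{-8}}{32}\ge\ln\frac4\delta .
\]
The fraction is thus at most $\delta/4+\delta/16<\delta/2$, and we reject.
\end{proof}

\begin{theorem}\label{thm:flat}
Assume randomized Weak ETH. Let $g$ be a regressive curve such that, for some $\varepsilon>0$ and all sufficiently small $\delta>0$, we have $g(\delta)\le\delta/\log^{2+\varepsilon}(1/\delta)$. Then no polynomial-time rule satisfies $g$-EJR.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le1$ is rational. For large $N$, Lemma~\ref{lem:flat} applies with $s=\lfloor N^{1/6}\rfloor$ and $q=\lfloor s^\varepsilon/c_0\rfloor$, since $c_0qs^2\le s^{2+\varepsilon}\le\sqrt N$. A polynomial-time rule would then decide \textsc{Gap-3SAT} in time $2^{O(N^{1-\varepsilon/6})}$.
\end{proof}

The same lemma shows that the exponent in Corollary~\ref{cor:beta} is nearly optimal.

\begin{theorem}\label{thm:exponent}
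Assume randomized Weak ETH, and let $\varepsilon\in(0,1)$. No algorithm, given an election and an integer $a\ge2$, finds a $g_\beta$-EJR committee for $\beta(x)=a^{-x}$ in time $(n+m)^{O(a^{1-\varepsilon})}$.
\end{theorem}

\begin{proof}
For large $N$, let $a=\lfloor\sqrt N\rfloor$, $s=\lceil\log\log a\rceil$ and $\delta=2^{-s}$. Then $a^{2\delta}\le4$, so
\[
\frac{g_\beta(\delta)}\delta=\frac1{\delta+(1-\delta)a^{1-2\delta}}\le\frac8a .
\]
Thus Lemma~\ref{lem:flat} applies with $q=\lfloor a/(8c_0s^2)\rfloor$. The algorithm would decide \textsc{Gap-3SAT} in time
\[
2^{O(a^{1-\varepsilon}N/q)}=2^{O(Ns^2/a^\varepsilon)}\le2^{O(N^{1-\varepsilon/3})}.\qedhere
\]
\end{proof}

\subsection{A Dichotomy}

Call $g$ \emph{piecewise smooth} if removing finitely many points splits $[0,1]$ into open intervals on each of which $g$ has a bounded second derivative.

\begin{corollary}\label{cor:dichotomy}
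Assume randomized Weak ETH, and let $g$ be a piecewise smooth, efficiently computable regressive curve. Some polynomial-time rule satisfies $g$-EJR if and only if $g$ is continuous and $\rho(g)>0$.
\end{corollary}

\begin{proof}
A continuous piecewise smooth curve is Lipschitz, so sufficiency follows from Theorem~\ref{thm:rule}. If $g$ is discontinuous, apply Theorem~\ref{thm:jump}. If $\rho(g)=0$, then the bounded second derivative near zero gives $g(\delta)=O(\delta^2)$, and Theorem~\ref{thm:flat} applies.
\end{proof}

Two familiar relations between votes and seats fall on the hard side. A majority bonus, which reserves a fixed positive share of the seats for a majority and divides the rest proportionally, has a jump at $\frac12$. The cube law $g(x)=x^3/(x^3+(1-x)^3)$ is smooth, but its slope at zero vanishes.

\section{Conclusion}

For Lipschitz, efficiently computable $\beta$, the guarantee of the $\beta$-Phragm\'en rule can be lifted from PJR to EJR in polynomial time. Under randomized Weak ETH, we have identified the piecewise smooth, efficiently computable regressive curves for which this is possible, and shown that the exponent of our rule is nearly optimal for exponential costs.

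Our results leave open the curves that are continuous with positive slope at zero but not Lipschitz, and those for which $g(\delta)/\delta$ tends to zero too slowly for Theorem~\ref{thm:flat}. Theorem~\ref{thm:exponent} treats $a$ as part of the input and gives no bound for an individual fixed $a$. Finally, the $\beta$-Phragm\'en rules are committee monotone, a property that we do not claim for the seeded greedy rules.

\end{document}
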